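# Exact Rates and a Critical Sampling Parameter for Adaptive Sampling with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the adaptive sampling projected gradient method as it is implemented, with sample sizes chosen from the sample variance and the sampled step. Existing analyses of this method replace these quantities by exact ones and require a small sampling parameter $\theta$. First, we prove that for strongly convex objectives and a large enough initial sample, the implemented method converges linearly for every $\theta>0$ on every closed convex set. Second, at a regular solution, we show that it has a deterministic asymptotic rate, and we find an explicit critical value $\theta_c$. Below $\theta_c$, a scalar equation gives a lower bound on the rate, which becomes exact as the number of free directions grows. Above $\theta_c$, the rate is exponentially small in that number. In the same limit we compute the constant that relates the error to the number of gradient evaluations. The results also cover conditional value-at-risk minimization by nested quantile estimation, with or without smoothing.

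## 1. Introduction

We study stochastic programs of the form
$$\min_{x\in C}\ \big\{F(x)=\mathcal R[f(x;\xi)]\big\},\tag{1.1}$$
where $C\subseteq\mathbb R^n$ is closed and convex, and $\mathcal R$ is the expectation or a multiple of the conditional value-at-risk (CVaR).

Beiser, Keith, Urbainczyk and Wohlmuth [1] proposed the following method. At iteration $k$, draw a fresh set $S_k$ of $N_k$ i.i.d. samples. Let $g_k$ be the mean of the sampled gradients at $x_k$, and let $V_k$ be the trace of their unbiased sample covariance. With $P$ the projection onto $C$, set
$$x_{k+1}=P(x_k-\alpha g_k),\qquad R_k=\frac{x_k-x_{k+1}}{\alpha},\qquad N_{k+1}=\max\Big\{N_k,\Big\lceil\frac{V_k}{\theta^2\|R_k\|^2}\Big\rceil\Big\}.\tag{1.2}$$
The sample size thus grows exactly when the *norm test* $V_k/N_k\le\theta^2\|R_k\|^2$ fails. Computing $x_k$ takes $W_k=\sum_{j<k}N_j$ gradient evaluations.

The linear convergence theorem in [1] concerns an idealized rule with small $\theta$, and its authors point out that it does not apply to (1.2). Their experiments use values of $\theta$ up to $5$. They also report that linear convergence is lost beyond a value of $\theta$ that depends on $\alpha$. This raises three questions: does (1.2) converge linearly, what happens as $\theta$ grows, and which $\theta$ needs the fewest gradients?

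We answer them for strongly convex $F$ and sufficiently large $N_0$. Linear convergence holds for every $\theta$ (Theorem 2.3). At a regular solution $x^*$ there is a deterministic $\lambda>0$ such that $W_k$ grows, and $\|x_k-x^*\|^2$ decays, at exponential rate $\lambda$ (Theorem 3.2).

The value of $\lambda$ is simplest to describe for a polyhedron. Let $h_i$ be the eigenvalues of the Hessian on the optimal face, $s_i$ the noise variances along its eigenvectors, and $\sigma^2$ the limit of $V_k$. Define $\theta_c$, and for $\theta<\theta_c$ a number $\rho>1$, by
$$\theta_c^2\sum_i\frac{s_i}{1-\alpha h_i/2}=\sigma^2,\qquad \theta^2\rho\sum_i s_i\Big(1+\frac{\rho\,\alpha^2h_i^2}{1-\rho(1-\alpha h_i)^2}\Big)=\sigma^2,\tag{1.3}$$
where $\rho$ is the root for which all denominators are positive. Let $d$ be the effective rank of the noise on the optimal face.

- If $\theta<\theta_c$, then $\lambda\ge\log\rho$ in every dimension, and $\lambda-\log\rho\to0$ as $d\to\infty$ (Theorems 4.1 and 4.5).
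- If $\theta>\theta_c$, then $0<\lambda\le Ke^{-cd}$ (Theorem 4.3).
- Below $\theta_c$, the product $W_k\|x_k-x^*\|^2$ concentrates at an explicit constant as $d\to\infty$, provided $\rho$ stays away from the ends of its range (Theorem 4.6). This constant can equal the statistical lower bound (Section 6.2).

### 1.1. Literature review and motivation

The norm test originates in [2] and was introduced for sample size selection in [3]. Variants appear in [4], and constrained versions in [1, 5]. The strongest guarantees we know for this family are those of Bollapragada and Gupta [6], who obtain optimal iteration and gradient complexity for composite problems. These analyses assume conditions on population quantities, such as the true gradient or the expected step. The gap between such conditions and the implemented test is noted in [1, 5, 7].

Other guarantees are obtained by changing the rule. One can prescribe the growth of the sample size [8, 9], impose a growing lower bound on it [10], or fix the thresholds before the samples are drawn [11]. Here we keep the rule (1.2).

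Two ideas below are borrowed. Auger and Hansen [12] derived linear rates for step-size adaptive random search from a normalized Markov chain, and we use the same device with a different normalization. The linear expansion of the CVaR gradient estimator in Section 5 is of the kind studied by Hong and Liu [13].

### 1.2. Layout

Section 2 proves convergence for every $\theta$. Section 3 identifies the rate through a Gaussian model, and Section 4 analyzes that model. Section 5 treats risk-averse problems, and Section 6 evaluates the formulas on two examples.

## 2. Convergence for every sampling parameter

### 2.1. Preliminaries and notation

We write $\mathbb E_k$ and $\mathbb P_k$ for conditioning on $S_0,\dots,S_{k-1}$. The letters $K$ and $c$ denote positive constants that may change from line to line. If $R_k=0$, we complete (1.2) by setting $N_{k+1}=2N_k$ when $V_k>0$, and $N_{k+1}=N_k$ otherwise.

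**Condition 1.** $F$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, and $0<\alpha<2/L$.

The map $x\mapsto x-\alpha\nabla F(x)$ is then a contraction with factor $q=\max\{|1-\alpha\mu|,|1-\alpha L|\}<1$.

To cover both risk measures, we allow general estimators $g_k=g_{S_k}(x_k)$ and $V_k=V_{S_k}(x_k)\ge0$.

**Condition 2.** For all $x\in C$ and $|S|=N\ge2$,
$$g_S(x)=\nabla F(x)+\frac1N\sum_{\xi\in S}\varphi(x;\xi)+\Delta_S(x),$$
where $\mathbb E\varphi=0$, and $\mathbb E\|\varphi\|^3$, $N^{3/4}\mathbb E\|\Delta_S\|$ and $\mathbb EV_S$ are bounded uniformly in $x$ and $N$. As $(x,N)\to(x^*,\infty)$, we have $\operatorname{Cov}\varphi(x;\xi)\to\Sigma$ and $V_S(x)\to\sigma^2>0$ in probability.

For $\mathcal R=\mathbb E$, take $\varphi=\nabla f-\nabla F$, $\Delta_S=0$ and $\sigma^2=\operatorname{tr}\Sigma$. The condition then asks only for bounded third central moments and a covariance that is continuous and nonzero at $x^*$.

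Put $e_k=x_k-x^*$ and
$$z_k=\sqrt{N_k}\,e_k,\quad y_k=\sqrt{N_k}\,e_{k+1},\quad \eta_k=\sqrt{N_k}\,(g_k-\nabla F(x_k)),\quad r_k=N_{k+1}/N_k.$$
Thus $z_{k+1}=\sqrt{r_k}\,y_k$. By Lyapunov's central limit theorem, the conditional law of $(\eta_k,V_k)$ tends to $\mathsf N(0,\Sigma)\otimes\delta_{\sigma^2}$ as $(x_k,N_k)\to(x^*,\infty)$. Moreover,
$$X_k:=\frac{\alpha}{1-q}\big(\|\eta_k\|+\sqrt{V_k}/\theta\big)\qquad\text{satisfies}\qquad\mathbb E_kX_k\le K_0,$$
with $K_0$ independent of $k$, $x_0$ and $N_0$.

The next two lemmas also hold for the *capped rule*, in which $N_{k+1}$ is replaced by $\min\{N_{k+1},\kappa N_k\}$ for a fixed integer $\kappa\ge2$.

**Lemma 2.1.** We have $\|y_k\|\le q\|z_k\|+\alpha\|\eta_k\|$ and, for every $a\ge0$,
$$r_k^a\|y_k\|\le q\|z_k\|+r_k^aX_k.\tag{2.1}$$

*Proof.* The first bound holds because $P$ is non-expansive and $x^*=P(x^*-\alpha\nabla F(x^*))$. It gives (2.1) when $r_k=1$. If $r_k>1$, the test has failed, so $\|z_k-y_k\|\le\alpha\sqrt{V_k}/\theta$. Inserting $\|z_k\|\le\|y_k\|+\alpha\sqrt{V_k}/\theta$ in the first bound yields $\|y_k\|\le X_k$. ∎

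**Lemma 2.2.** For every $Z>0$ there are $n_0$, $p>0$ and an integer $\ell$ with $q^\ell\le1/2$ such that
$$\mathbb P_k(N_{k+\ell}\ge2N_k)\ge p\qquad\text{whenever }N_k\ge n_0\text{ and }\|z_k\|\le Z.$$

*Proof.* Choose $\ell$ large and $\delta>0$ small, so that $q^\ell\le1/2$ and $q^{\ell-1}Z/\alpha+\delta/(1-q)\le\sigma/(4\theta)$. Let $\mathcal G_j=\{\|\eta_j\|<\delta,\ V_j>\sigma^2/2\}$. A centered Gaussian law gives positive mass to every ball around zero. Hence there are $p_0>0$ and $n_0$ such that $\mathbb P_j(\mathcal G_j)\ge p_0$ whenever $N_j\ge n_0$ and $\sqrt{n_0}\,\|e_j\|\le Z+\alpha\delta/(1-q)$.

On $\mathcal G_k\cap\dots\cap\mathcal G_{j-1}$, Lemma 2.1 and the monotonicity of the sample sizes give
$$\sqrt{N_k}\,\|e_j\|\le q^{j-k}Z+\alpha\delta/(1-q).$$
So $\mathcal G_k,\dots,\mathcal G_{k+\ell-1}$ all occur with probability at least $p=p_0^\ell$. In that event, for $j=k+\ell-1$, we have $\sqrt{N_k}\,\|R_j\|\le\sigma/(2\theta)$. Therefore $V_j>2N_k\theta^2\|R_j\|^2$, which forces $N_{j+1}\ge2N_k$. ∎

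### 2.2. Convergence

**Theorem 2.3 (Linear convergence).** Assume Conditions 1 and 2, and let $\theta>0$ be arbitrary. There are $n_0$ and $\gamma<1$ such that, for all $x_0\in C$ and $N_0\ge n_0$, the iteration (1.2) satisfies
$$\mathbb E\|x_k-x^*\|+\mathbb E N_k^{-1/2}\le K\gamma^k\big(\|x_0-x^*\|+N_0^{-1/2}\big).$$

*Proof.* Apply Lemma 2.2 with $Z=8K_0$. Put $b=8K_0/p$ and $\Phi_k=\|e_k\|+bN_k^{-1/2}$. By Lemma 2.1,
$$\mathbb E_k\|e_{k+j}\|\le q^j\|e_k\|+K_0N_k^{-1/2}\qquad(j\ge0).$$
If $\|z_k\|>Z$, then $2K_0N_k^{-1/2}\le\|e_k\|/4$. If $\|z_k\|\le Z$, then $\mathbb E_kN_{k+\ell}^{-1/2}\le(1-p/4)N_k^{-1/2}$. In both cases,
$$\mathbb E_k\Phi_{k+\ell}\le\tfrac34\|e_k\|+(b-K_0)N_k^{-1/2}\le(1-p/8)\Phi_k.$$
Since also $\mathbb E_k\Phi_{k+j}\le2\Phi_k$ for all $j$, the claim follows. ∎

**Theorem 2.4 (Expected work).** Assume Conditions 1 and 2, and run the capped rule with any $\theta>0$ and sufficiently large $N_0$. For $m>N_0$, let $\tau$ be the first $k$ with $N_k\ge m$. Then, with $K$ independent of $m$,
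$$\mathbb EW_\tau\le Km,\qquad\mathbb E\|x_\tau-x^*\|\le K/\sqrt m.$$

*Proof.* Let $D_k=N_k\|z_k\|$. By (2.1) with $a=3/2$, we have $\mathbb E_kD_{k+1}\le qD_k+K_1N_k$, where $K_1=\kappa^{3/2}K_0$. Let $t$ be the minimum of $\tau$ and a fixed integer. Summing over $k<t$ gives
$$(1-q)\,\mathbb E\sum_{k\le t}D_k\le D_0+K_1\mathbb EW_t.\tag{2.2}$$
Set $Z=2K_1/(1-q)$. By (2.2), the iterations with $\|z_k\|>Z$ contribute at most $\mathbb EW_t/2+D_0/(2K_1)$ to $\mathbb EW_t$. By Lemma 2.2, the others contribute at most
$$p^{-1}\,\mathbb E\sum_{k<t}N_k\mathbf 1\{N_{k+\ell}\ge2N_k\}\le2\ell m/p.$$
Indeed, within a residue class modulo $\ell$, successive nonzero terms at least double and stay below $m$. Thus $\mathbb EW_t\le Km$, and monotone convergence gives $\mathbb EW_\tau\le Km$. Now (2.2) gives $m^{3/2}\mathbb E\|e_\tau\|\le\mathbb ED_\tau\le Km$. ∎

The cap is used only in Theorem 2.4. Without it, $\mathbb EN_1=\infty$ already for $C=\mathbb R$ and additive Gaussian noise.

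**Remark 2.5 (A condition on $N_0$ is necessary).** Let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors with sum zero, and let $C=\{x:\langle v_i,x\rangle\le1,\ i=1,2,3\}$. Take $f(x;i)=\frac12(\langle v_i,x\rangle-1)^2$ with $i$ uniform, $\alpha=1$ and $N_0=2$. Each step averages two projections onto sides of the triangle $C$, so $R_k=g_k$. Any two sampled gradients satisfy $\|g-g'\|^2\le3\|g+g'\|^2$. For $\theta^2\ge3$ the test therefore never fails, and $x_k$ does not converge to $x^*=0$.

## 3. The asymptotic rate

From now on we assume Conditions 1 and 2, $N_0\ge n_0$, and the following regularity condition.

**Condition 3.** Near $x^*$, the set $C$ is described by finitely many affine equalities and convex $C^2$ inequalities $c_i\le0$. The gradients of the active constraints are linearly independent at $x^*$, and the active inequalities have multipliers $\nu_i>0$. The orthogonal complement $T$ of these gradients is nonzero, and $\Sigma$ is positive definite on $T$. The Hessian $H=\nabla^2F(x^*)$ exists.

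Let $\Pi$ be the orthogonal projector onto $T$. The implicit function theorem, applied to the KKT system of the projection, shows that $P$ is differentiable at $x^*-\alpha\nabla F(x^*)$, with Jacobian
$$J=\Big(\Pi\big(I+\alpha\textstyle\sum_i\nu_i\nabla^2c_i(x^*)\big)\Pi\Big)^{\dagger}.$$
We have $0\preceq J\preceq I$, and the range of $J$ is $T$. For polyhedra, $J=\Pi$. Put
$$A=J(I-\alpha H),\qquad\Gamma=J\Sigma J.$$
The *Gaussian model* is the Markov chain
$$y_k=Az_k-\alpha\zeta_k,\qquad r_k=\max\Big\{1,\frac{\alpha^2\sigma^2}{\theta^2\|z_k-y_k\|^2}\Big\},\qquad z_{k+1}=\sqrt{r_k}\,y_k,\tag{3.1}$$
with independent $\zeta_k\sim\mathsf N(0,\Gamma)$.

To compare (1.2) with this model, we must control the jumps in $N_k$ caused by accidentally short steps.

**Lemma 3.1.** There is a neighborhood $\mathcal U$ of $x^*$ such that, in (1.2),
$$\mathbb P_k(r_k>t)\le K\big(t^{-1/4}+N_k^{-1/8}\big)\qquad\text{for }x_k\in\mathcal U,\ t\ge1.$$

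*Proof.* We may assume that $t$ and $N_k$ are large. Near $x^*$, choose a Lipschitz unit vector field $w(x)$ orthogonal to the gradients at $x$ of the constraints active at $x^*$.

Outside an event of probability $K(t^{-1/2}+N_k^{-1/8})$, Markov's inequality gives
$$V_k\le\sqrt t,\qquad\|g_k-\nabla F(x_k)\|\le1,\qquad\sqrt{N_k}\,\|\Delta_{S_k}\|\le N_k^{-1/8}.$$
If also $r_k>t$, then $\sqrt{N_k}\,\|R_k\|\le Kt^{-1/4}$, so $x_{k+1}$ is near $x^*$. The vector $R_k-g_k$ is normal to $C$ at $x_{k+1}$, and hence orthogonal to $w(x_{k+1})$. It follows that $|\langle w(x_k),g_k\rangle|\le K\|R_k\|$.

Thus $N_k^{-1/2}\sum_{\xi\in S_k}\langle w(x_k),\varphi(x_k;\xi)\rangle$ lies in an interval, determined by $x_k$ and $N_k$, of length $K(t^{-1/4}+N_k^{-1/8})$. For small $\mathcal U$ the summands have variance bounded below, and the Berry–Esseen theorem completes the proof. ∎

**Theorem 3.2 (Existence of the rate).** The chain (3.1) has exactly one invariant law. In its stationary version, $\lambda:=\mathbb E\log r_0$ lies in $(0,\infty)$. For the iteration (1.2), almost surely, the empirical laws of $(z_k)$ and $(r_k)$ converge weakly to their stationary counterparts, and
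$$\lim_{k\to\infty}\frac{\log N_k}{k}=\lim_{k\to\infty}\frac{\log W_k}{k}=\lambda,\qquad\limsup_{k\to\infty}\frac{\log\|x_k-x^*\|^2}{k}=-\lambda.$$

*Proof.* *Step 1: a moment bound along the path.* Let $\mathcal B_k=\{x_k\notin\mathcal U\text{ or }r_k>\sqrt{N_k}\}$. By Lemma 3.1, $\mathbb P(\mathcal B_k)\le K\mathbb E[\|e_k\|+N_k^{-1/8}]$, which is summable by Theorem 2.3. So only finitely many $\mathcal B_k$ occur.

Lemma 3.1 also gives $\mathbb P_k(r_k>t,\mathcal B_k^c)\le Kt^{-1/4}$. Hence $\Xi_k=r_k(1+X_k)\mathbf 1_{\mathcal B_k^c}$ satisfies $\mathbb P_k(\Xi_k>t)\le Kt^{-1/8}$. With $a=1/20$, the variables $\Xi_k^a$ have bounded conditional second moments. Their averages are therefore almost surely bounded, by the martingale strong law. By (2.1), $\|z_{k+1}\|^a\le q^a\|z_k\|^a+\Xi_k^a$ for all large $k$. Consequently,
$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\big(r_j^a+\|z_j\|^a\big)<\infty\quad\text{almost surely}.\tag{3.2}$$

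*Step 2: limit points are invariant.* For bounded continuous $\phi$, let $\mathcal K\phi(z)$ be the mean of $\phi(z_1,r_0)$ in (3.1) started at $z$. Consider one step of (1.2) from states with $z_k\to z$ and $N_k\to\infty$. Differentiability of $P$ and $\nabla F$ gives $y_k=Az_k-\alpha J\eta_k+o_{\mathbb P}(1)$. The limit $Az-\alpha\zeta_0$ differs from $z$ almost surely.

By the continuous mapping theorem, $\mathcal K\phi$ is continuous, and $\mathbb E_k\phi(z_{k+1},r_k)-\mathcal K\phi(z_k)\to0$ as $N_k\to\infty$, uniformly for bounded $z_k$. Theorem 2.3 gives $N_k\to\infty$ almost surely. With (3.2) and the martingale strong law, we obtain
$$\frac1k\sum_{j<k}\big[\phi(z_{j+1},r_j)-\mathcal K\phi(z_j)\big]\to0\quad\text{almost surely}.\tag{3.3}$$
The empirical laws of $(z_j)$ are tight by (3.2). Applying (3.3) to a countable determining family shows that all their limit points are invariant for (3.1).

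*Step 3: uniqueness.* Invariant laws are carried by $T$. The transition law from $z$ dominates a measure with positive density on $\{y\in T:\|y-z\|>\alpha\sigma/\theta\}$, where $r_0=1$. So every invariant law dominates a measure with positive density outside some ball in $T$, and no two invariant laws are mutually singular. If two were distinct, the positive and negative parts of their difference would be invariant and mutually singular. This proves uniqueness.

*Step 4: the rate.* The empirical laws of $(z_k)$ therefore converge, and by (3.3) so do those of $(r_k)$. The bound (3.2) makes $\log r$ uniformly integrable under them. Hence $k^{-1}\log N_k\to\lambda<\infty$. We have $\lambda>0$ because $r_0>1$ has positive probability from every $z\in T$. The claim for $W_k$ follows from $N_{k-1}\le W_k\le kN_k$.

Finally, $\|e_k\|^2=\|z_k\|^2/N_k$. By (3.2), $\|z_k\|$ grows at most polynomially. It also exceeds a positive constant infinitely often, since the invariant law has no atom at zero. This gives the last limit. ∎

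## 4. The critical sampling parameter

### 4.1. The characteristic equation

In this section, constants are absolute unless a dependence is indicated. Define
$$s=\operatorname{tr}\Gamma,\qquad d=\frac{s}{\|\Gamma\|},\qquad B_0=I,\qquad B_j=(A-I)A^{j-1}\quad(j\ge1),$$
and
$$a_j=\frac{\operatorname{tr}(B_j\Gamma B_j^\top)}{\sigma^2},\qquad G(t)=\sum_{j\ge0}a_jt^{j+1},\qquad\theta_c=G(1)^{-1/2}.$$

On $T$, the matrix $A$ is similar to the symmetric matrix $\tilde A=J^{1/2}(I-\alpha H)J^{1/2}$. Put $q_*=\|\tilde A\|\le q$; this is the local convergence factor of the method with exact gradients. From $\|A\|\le q$ and $A^i=J^{1/2}\tilde A^{i-1}J^{1/2}(I-\alpha H)$ we obtain $\|A^i\|\le q_*^{i-1}$ and
$$a_j\le4q^{2j-2}a_0\quad(j\ge1),\qquad a_j\le4q_*^{2j-4}a_0\quad(j\ge2).\tag{4.1}$$
There are a unit vector $v\in T$ and a real $\chi$ with $|\chi|=q_*$ such that $\langle v,Az\rangle=\chi\langle v,z\rangle$ on $T$. Hence $\sigma^2a_j\ge(1-\chi)^2q_*^{2j-2}\langle v,\Gamma v\rangle$ for $j\ge1$, and $G$ increases continuously to infinity on $[1,q_*^{-2})$.

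For $\theta<\theta_c$, let $\rho\in(1,q_*^{-2})$ be the unique solution of
$$\theta^2G(\rho)=1.$$
For $\theta\ge\theta_c$, put $\rho=1$. When $J=\Pi$, summing the geometric series gives (1.3).

Until the last step of Section 4.4, all random variables refer to the two-sided stationary version of (3.1). It is ergodic, since the invariant law is unique. Set
$$u_0=1,\qquad u_{k+1}=u_k/r_k,\qquad e_k=\sqrt{u_k}\,z_k,\qquad R_k=(e_k-e_{k+1})/\alpha.$$
Here $u_k$ plays the role of $1/N_k$, and $k^{-1}\log u_k\to-\lambda$ almost surely. The model becomes
$$e_{k+1}=Ae_k-\alpha\sqrt{u_k}\,\zeta_k,\qquad u_{k+1}=\min\{u_k,\ \theta^2\|R_k\|^2/\sigma^2\}.\tag{4.2}$$
For every $\ell\ge0$, it follows that
$$R_k=-\alpha^{-1}B_{\ell+1}e_{k-\ell}+\sum_{j=0}^{\ell}\sqrt{u_{k-j}}\,B_j\zeta_{k-j}.\tag{4.3}$$

For any vector $b$ and $h>0$, we have $\mathbb Ee^{-h\|b+\zeta_0\|^2}\le\det(I+2h\Gamma)^{-1/2}\le(2hs)^{-1/2}$. Markov's inequality with $h=\theta^2t/(2\sigma^2)$ gives
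$$\mathbb P(r_0>t)\le2(\theta^2a_0t)^{-1/2}\qquad(t\ge1).\tag{4.4}$$

### 4.2. The two regimes

**Theorem 4.1 (Below the threshold).** In every dimension, $\lambda\ge\log\rho$.

*Proof.* We may assume $\rho>1$. Condition on $z_0$ and take $\ell=k$ in (4.3). The terms of the sum are martingale differences. Since $\Gamma$ is positive definite on $T$, we have $\|B_{k+1}z_0\|^2\le K'a_{k+1}$, with $K'$ depending on $z_0$ and the problem. Writing $\bar u_k=\mathbb E[u_k\mid z_0]$, we get
$$\bar u_{k+1}\le K''a_{k+1}+\theta^2\sum_{j=0}^ka_j\bar u_{k-j}.$$
Fix $1\le t<\rho$. Then $a_{k+1}t^{k+1}$ is bounded and $\theta^2G(t)<1$, so $t^k\bar u_k$ is bounded by induction. Markov's inequality and $k^{-1}\log u_k\to-\lambda$ give $\lambda\ge\log t$. ∎

The upper bounds rest on the fact that the terms in (4.3) are nearly orthogonal when $d$ is large. Their coefficients depend on the same Gaussian vectors, so we need an estimate that is uniform in the coefficients.

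**Lemma 4.2.** Fix $\ell\ge0$ and $\delta\in(0,1)$. With probability at least $1-Ke^{-cd}$, where $K$ and $c$ depend only on $\ell$ and $\delta$,
$$\frac{\|R_k\|^2}{\sigma^2}\ge\sum_{j=0}^\ell a_jt_j^2-\delta a_0\Big(\sum_{j=0}^\ell t_j\Big)^2\qquad\text{for all }t_j\in[0,\sqrt{u_{k-j}}\,].$$

*Proof.* The Gaussian vectors $Y_j=B_j\zeta_{k-j}$, $0\le j\le\ell$, are independent of each other and of $z_{k-\ell}$. They satisfy $\mathbb E\|Y_j\|^2=\sigma^2a_j\le4s$ and $\|\operatorname{Cov}Y_j\|\le4s/d$.

Let $\Pi_j$ project onto the span of $B_{\ell+1}z_{k-\ell}$ and the $Y_i$ with $i\ne j$. It has rank at most $\ell+1$ and is independent of $Y_j$. Put $\tilde Y_j=Y_j-\Pi_jY_j$.

By Gaussian concentration [14], the norm of a centered Gaussian vector with covariance norm at most $b$ is within $t+\sqrt b$ of its root mean square, except with probability $2e^{-t^2/(2b)}$. So, with the stated probability, for all $j$,
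$$\|\Pi_jY_j\|\le\delta\sqrt s/10,\qquad\big|\|Y_j\|-\sigma\sqrt{a_j}\big|\le\delta\sqrt s/10.$$
For $i\ne j$ we have $\langle\tilde Y_i,\tilde Y_j\rangle=-\langle\tilde Y_i,\Pi_jY_j\rangle$. Thus the Gram matrix of the $\tilde Y_j$ differs from $\operatorname{diag}(\sigma^2a_j)$ by at most $\delta s$ in each entry.

By (4.3), $\langle R_k,\tilde Y_j\rangle=\sqrt{u_{k-j}}\,\|\tilde Y_j\|^2$. With $w=\sum_jt_j\tilde Y_j$, we obtain
$$\|R_k\|^2\ge2\langle R_k,w\rangle-\|w\|^2\ge\sum_jt_j^2\|\tilde Y_j\|^2-\sum_{i\ne j}t_it_j\langle\tilde Y_i,\tilde Y_j\rangle.$$
Since $s=\sigma^2a_0$, the claim follows. ∎

**Theorem 4.3 (Above the threshold).** If $\theta\ge(1+\delta)\theta_c$ with $\delta>0$, then
$$0<\lambda\le Ke^{-cd},$$
where $K$ and $c$ depend only on $\delta$ and $q$.

*Proof.* By (4.1), we can choose $\ell$ and $\delta'$, depending only on $\delta$ and $q$, such that
$$\sum_{j\le\ell}a_j-\delta'(\ell+1)^2a_0\ge G(1)/(1+\delta)^2.$$
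Since $u$ is nonincreasing, Lemma 4.2 applies with tolerance $\delta'$ and every $t_j=\sqrt{u_k}$. It gives $\theta^2\|R_k\|^2/\sigma^2\ge u_k$, and hence $r_k=1$, outside an event of probability $Ke^{-cd}$.

By (4.1), $\theta^2a_0$ is bounded below in terms of $q$, so (4.4) bounds $\mathbb E\log^2r_0$. The Cauchy–Schwarz inequality now gives the upper bound. Positivity is part of Theorem 3.2. ∎

### 4.3. Sharpness of the lower bound

We now consider sequences of problems along which all data, including $n$, $\alpha$ and $\theta$, may vary. Lemma 4.2 cannot detect a single slowly converging direction that carries a vanishing share of the noise. The next lemma covers that case.

**Lemma 4.4.** If $d\to\infty$, $\theta^2a_0\le2$, and $q_*$ stays away from zero, then $\limsup\,(\lambda-\log q_*^{-2})\le0$.

*Proof.* Let $\varsigma^2=\langle v,\Gamma v\rangle$ and $\omega_k=\langle v,\zeta_k\rangle/\varsigma$. Write $\zeta_k=\tilde\zeta_k+\omega_kb$, where $\tilde\zeta_k$ is independent of $\omega_k$ and $\|b\|^2\le s/d$. The variables $M_k=\chi^{-k}\langle v,e_k\rangle$ are almost surely nonzero and satisfy
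$$M_{k+1}=M_k-\alpha\varsigma\chi^{-k-1}\sqrt{u_k}\,\omega_k.\tag{4.5}$$
Bounding the standard normal density on the relevant interval gives
$$\mathbb P\big(|m+h\omega_0|\le t(|m|+h)\big)\le Kt\qquad(m\in\mathbb R,\ h>0,\ 0<t\le\tfrac12).\tag{4.6}$$
Hence $\log_+|M_k/M_{k+1}|$ has $L^2$ norm at most $K$.

Fix $\ell\ge2$. Run (4.2) from $(z_0,1)$ with $\tilde\zeta$ in place of $\zeta$, and call the result $(\tilde e_k,\tilde u_k)$. In the variables $(e/(\alpha\sqrt s),\sqrt u)$, this recursion is Lipschitz with constant $K(1+\|\tilde\zeta_k\|/\sqrt s)$, because $\theta\sqrt s/\sigma\le\sqrt2$. Changing the noise perturbs each step by at most $K|\omega_k|/\sqrt d$. Since $\mathbb E\|\tilde\zeta_k\|^2\le s$, it follows that $\max_{0\le k<\ell}|\sqrt{u_k}-\sqrt{\tilde u_k}|\to0$ in probability.

Replacing $u$ by $\tilde u$ in (4.5) therefore changes $M_\ell$ by $o_{\mathbb P}(\alpha\varsigma)$. Given $z_0$ and $\tilde\zeta$, the modified $M_\ell$ is Gaussian with mean $M_0$ and standard deviation at least $\alpha\varsigma$. By (4.6),
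$$\mathbb P(|M_\ell|\le\ell^{-2}|M_0|)\le K\ell^{-2}+o(1).$$
The $L^2$ norm of $\log_+|M_0/M_\ell|$ is at most $K\ell$, so Cauchy–Schwarz yields
$$\mathbb E\log_+|M_0/M_\ell|\le2\log\ell+K+o(1).$$
By stationarity, the same bound holds for every block of length $\ell$. For each fixed problem, $k^{-1}\log|M_0/M_k|\to\lambda/2+\log q_*$ in probability. Fatou's lemma gives
$$\lambda/2+\log q_*\le(2\log\ell+K+o(1))/\ell.$$
Let $d\to\infty$ and then $\ell\to\infty$. ∎

**Theorem 4.5 (Exact rate).** Along any sequence of problems with $d\to\infty$ and $\rho$ bounded,
$$\lambda-\log\rho\to0.$$
If also $\limsup\rho q_*^2<1$, then $r_0-\rho\to0$ in probability.

*Proof.* It suffices to show that every subsequence has a further subsequence along which the claims hold. Put $b_j=\theta^2a_j$.

If $b_0>2$ throughout, then $\rho=1$. Lemma 4.2 with $\ell=0$ and $\delta=1/2$ gives $\mathbb P(r_0>1)\to0$, and (4.4) gives $\lambda\to0$. We may therefore assume $b_0\le2$.

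If $\rho q_*^2\to1$, the claim follows from Lemma 4.4 and Theorem 4.1. So assume that $\rho\to\bar\rho$, that $\rho q_*^2$ has a limit below one, and that $b_j\to\bar b_j$ for each $j$. By (4.1), the terms $b_j\rho^{j+1}$ are dominated by $b_0$ times a fixed summable geometric sequence. Their sum is at least one, so $\bar b_0>0$.

By (4.4), $\log r_0$ is uniformly integrable. Along a further subsequence, $(r_k)_{k\in\mathbb Z}$ converges in law to a stationary sequence, and $\lambda$ converges to its mean logarithm $\bar\lambda$. Theorem 4.1 gives $\bar\lambda\ge\log\bar\rho$. We keep the notation $r_k,u_k$ for the limit.

Apply Lemma 4.2 with $t_j=\sqrt{u_{k-j}}$, pass to the limit, and then let $\delta\to0$ and $\ell\to\infty$. Almost surely, for all $k$,
$$u_{k+1}\ge\min\{u_k,\Lambda_k\},\qquad\Lambda_k:=\sum_{j\ge0}\bar b_ju_{k-j}.$$
Both $u_k$ and $\Lambda_k$ are nonincreasing. If $\sum_j\bar b_j\ge1$, then $\Lambda_k\ge u_k$, so $r_k=1$ and $\bar\rho=1$, as required.

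Suppose instead that $\sum_j\bar b_j<1$. If $u_{k+1}<\Lambda_k$ for some $k$, then $u_k=u_{k+1}<\Lambda_k\le\Lambda_{k-1}$. By induction, $u$ is constant up to time $k+1$. This implies $\Lambda_k<u_{k+1}$, a contradiction. Hence $u_{k+1}\ge\Lambda_k$ for all $k$.

In this case $\theta<\theta_c$ eventually, so the weights $\pi_j=\bar b_j\bar\rho^{\,j+1}$ sum to one. Put $Q_j=u_{-j}/(\bar\rho^{\,j+1}u_1)$. We have shown that $\sum_j\pi_jQ_j\le1$, and stationarity gives $\mathbb E\log Q_j=(j+1)(\bar\lambda-\log\bar\rho)\ge0$. Therefore
$$0\le\sum_j\pi_j\mathbb E\log Q_j\le\sum_j\pi_j\mathbb E[Q_j-1]\le0.$$
Since $\pi_0>0$, equality forces $Q_0=1$. That is, $r_0=\bar\rho$ almost surely, which proves both claims. ∎

### 4.4. The number of gradient evaluations

For $\theta<\theta_c$, define
$$\mathcal E=\frac{\alpha^2}{\rho-1}\sum_{j\ge0}\rho^{j+1}\operatorname{tr}\big(A^j\Gamma(A^j)^\top\big).$$

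**Theorem 4.6 (Exact cost).** Consider a sequence of problems with $d\to\infty$. Suppose that $\rho$ stays in a compact subset of $(1,\infty)$, and that $q$ and $\rho q_*^2$ stay away from one. Fix $\delta>0$. For all but finitely many of these problems, almost surely, the iteration (1.2) satisfies
$$(1-\delta)\,\mathcal E\le W_k\|x_k-x^*\|^2\le(1+\delta)\,\mathcal E$$
for all $k$ outside a set of upper density at most $\delta$.

*Proof.* We begin in the stationary model. Theorem 4.5 gives $r_0-\rho\to0$ in probability, and its proof shows that $\theta^2a_0$ is bounded below. The argument of Lemma 2.1 gives
$$\|z_{k+1}\|\le q\|z_k\|+\sqrt{r_k}\,\alpha(\|\zeta_k\|+\sigma/\theta)/(1-q).$$
Iterate this backwards, take moments of order $1/4$, and use (4.4). This shows that $\|z_0\|/(\alpha\sqrt s)$ is tight along the sequence.

Now write
$$z_0=\sqrt{u_{-\ell}}\,A^\ell z_{-\ell}-\alpha\sum_{j=1}^\ell\sqrt{u_{-j}}\,A^{j-1}\zeta_{-j}.$$
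For fixed $\ell$ we have $u_{-j}-\rho^j\to0$ in probability. The inner products of the vectors $A^{j-1}\zeta_{-j}$ have variance at most $2s^2/d$. The first term has norm at most $(1+o_{\mathbb P}(1))\rho^{\ell/2}q_*^{\ell-1}\|z_{-\ell}\|$. Since $(\rho-1)\mathcal E\ge\alpha^2s$, letting $d\to\infty$ and then $\ell\to\infty$ gives
$$\|z_0\|^2/\big((\rho-1)\mathcal E\big)\to1\quad\text{in probability}.$$

Return to (1.2), and fix a small $\delta'>0$. Call $k$ *bad* if $|r_k-\rho|\ge\delta'$ or $\big|\|z_k\|^2/((\rho-1)\mathcal E)-1\big|\ge\delta'$. By Theorem 3.2, the bad indices almost surely have upper density at most a deterministic $\epsilon$, which tends to zero along the sequence.

Discard the bad indices. Discard also every $k$ for which some window $\{k-j,\dots,k-1\}$ contains more than $\delta'j$ bad indices. Selecting such windows greedily from the right shows that these $k$ have upper density at most $\epsilon/\delta'$.

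For every remaining $k$, we have $|r_{k-j}-\rho|<\delta'$ for $1\le j<1/\delta'$, and $N_{k-j}/N_k\le(\rho-\delta')^{-(1-\delta')j}$ for all $j\le k$. Hence, for large $k$, the ratio $W_k/N_k=\sum_{j=1}^kN_{k-j}/N_k$ differs from $1/(\rho-1)$ by an amount that vanishes with $\delta'$. The identity $W_k\|x_k-x^*\|^2=(W_k/N_k)\|z_k\|^2$ finishes the proof. ∎

## 5. Risk-averse problems

Let $\beta\in(0,1)$ be the confidence level and put $p=1-\beta$. The nested quantile method [1, Algorithm 2] runs (1.2) on the weighted gradients $\psi_i\nabla f(x;\xi_i)$. For a smoothing parameter $\varepsilon>0$, the weights are
$$\psi_i=\psi_\varepsilon(f(x;\xi_i)-t_S),\qquad\psi_\varepsilon(y)=(1+e^{-y/\varepsilon})^{-1},$$
with $t_S$ chosen so that they average to $p$. For $\varepsilon=0$, we give weight one to the $\lceil pN\rceil$ largest losses and weight zero to the rest.

The objective is $F=p\operatorname{CVaR}^\varepsilon_\beta[f]=\min_t\{pt+\mathbb E(f-t)_+^\varepsilon\}$, where $(y)_+^\varepsilon=\varepsilon\log(1+e^{y/\varepsilon})$ and $(y)^0_+=\max\{y,0\}$. The weighted gradients are dependent, and their mean is in general biased.

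For $\varepsilon>0$, choose $t(x)$ so that $\psi=\psi_\varepsilon(f-t(x))$ has mean $p$. Put $\psi'=\psi_\varepsilon'(f-t(x))$ and $m(x)=\mathbb E[\psi'\nabla f]/\mathbb E\psi'$.

For $\varepsilon=0$, let $\Psi_x$ be the distribution function of $f(x;\xi)$. Put $U=1-\Psi_x(f)$, $\psi=\mathbf 1\{U\le p\}$, $m(x,u)=\mathbb E[\nabla f\mid U=u]$ and $m(x)=m(x,p)$.

**Theorem 5.1 (Nested quantile estimation).** Assume Condition 1. Let $f$ and $\nabla f$ be uniformly bounded, and continuous in $x$, on a neighborhood of $C$. If $\varepsilon=0$, assume also that each $\Psi_x$ is continuous, that $\|m(x,u)-m(x)\|\le K|u-p|$ on $C$, and that $m$ is continuous at $x^*$. Define, at $x^*$,
$$\Sigma=\operatorname{Cov}\big(\psi(\nabla f-m)\big),\qquad\sigma^2=\operatorname{tr}\operatorname{Cov}(\psi\nabla f).$$
If $\sigma>0$, then Condition 2 holds. Hence Section 2 applies to the nested method, and so do Sections 3 and 4 under Condition 3.

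*Proof.* The envelope theorem gives $\nabla F=\mathbb E[\psi\nabla f]$. A bar will denote a sample mean. We claim that, uniformly in $x$,
$$g_S=\overline{\psi\nabla f}-m(x)(\overline\psi-p)+O_{L^1}(N^{-3/4}).\tag{5.1}$$

Let $\varepsilon>0$. Both $t_S$ and $t(x)$ lie in a fixed compact interval, so $\psi_\varepsilon'$ is bounded below at all relevant arguments. Hence $|t_S-t(x)|\le K|\overline\psi-p|$, which has second moment $O(1/N)$. Taylor expansion gives
$$(t_S-t(x))\,\mathbb E\psi'=\overline\psi-p+O_{L^1}(1/N),$$
$$g_S=\overline{\psi\nabla f}-(t_S-t(x))\,\mathbb E[\psi'\nabla f]+O_{L^1}(1/N).$$
These imply (5.1).

Let $\varepsilon=0$, so that the $U_i$ are uniform. The empirical and population weights differ on a set $\mathcal I$ of $|\lceil pN\rceil-N\overline\psi|$ indices, and $\mathbb E|\mathcal I|^2\le KN$. For $i\in\mathcal I$, the value $U_i$ lies between $p$ and the order statistic $U_{(\lceil pN\rceil)}$, whose mean square distance from $p$ is $O(1/N)$. Thus $\mathbb E\sum_{\mathcal I}\|m(x,U_i)-m(x)\|\le K$. Given the $U_i$, the vectors $\nabla f(x;\xi_i)-m(x,U_i)$ are independent and centered. Their sum over $\mathcal I$ has expected norm at most $K\mathbb E|\mathcal I|^{1/2}\le KN^{1/4}$. This proves (5.1).

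Take $\varphi$ to be $\psi(\nabla f-m)$ minus its mean. It is bounded, and it is almost surely continuous at $x^*$. For $\varepsilon=0$, the latter uses that $\Psi_x\to\Psi_{x^*}$ uniformly. So its covariance tends to $\Sigma$. Finally, the sample mean of $|\psi_i-\psi(\xi_i)|$ tends to zero in probability in both cases. The law of large numbers then gives $V_S\to\sigma^2$. ∎

Here $\sigma^2$ and $\operatorname{tr}\Sigma$ generally differ: the test measures the first, while the iterates respond to $\Sigma$. Both enter the definition of $\theta_c$.

## 6. Examples

### 6.1. The basic example of [1]

Let $f=\sum_lc_l(x^l-b_l\xi^l)^2$ on the nonnegative orthant, with independent $\xi^l\sim\mathsf{Unif}(0,1)$ and $c_l>0$. Assume that all $b_l$ are nonzero and at least one is positive. Then (1.3) gives
$$\theta_c^2=\sum_lc_l^2b_l^2\Big/\sum_{l:\,b_l>0}\frac{c_l^2b_l^2}{1-\alpha c_l}.$$
Active constraints raise the threshold, and larger steps lower it. Suppose that $\alpha=0.025$ and $c_l\in[1,2]$, as in [1], and that the free coordinates carry half of the variance. Then $\theta_c\approx1.4$, while [1] reports linear convergence up to $\theta=1.5$ and an eventual breakdown for larger values. That experiment has only twenty variables, so a sharp transition should not be expected in it.

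### 6.2. The most economical sampling parameter

For a polyhedron, put $\chi_i=1-\alpha h_i$. Summing the series for $\mathcal E$ gives
$$\mathcal E=\sum_i\frac{s_i}{h_i^2}\Big(1+\frac{(1-\rho\chi_i)^2}{(\rho-1)(1-\rho\chi_i^2)}\Big).$$
In the risk-neutral case, $\sum_is_i/h_i^2$ is the local asymptotic minimax constant for the squared error [15]. The second term is therefore the exact loss of efficiency in high dimension. The best subcritical $\theta$ is found by minimizing it over $\rho$ and substituting in (1.3).

Suppose that all $h_i$ equal $h$, with $\alpha h<1$. The loss vanishes at $\rho=1/(1-\alpha h)$, that is, at
$$\theta=\frac{1-\alpha h}{\sqrt{1-\alpha h/2}}\,\theta_c.$$
With this choice, the last iterate attains the minimax constant, in the sense of Theorem 4.6, without averaging. If instead $\theta/\theta_c<1$ is held fixed as $\alpha h\to0$, then $\mathcal E$ exceeds that constant by a factor asymptotic to $(\theta_c^2/\theta^2-1)/(2\alpha h)$. For short steps, the method is thus sample-efficient only just below the threshold.

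## 7. Conclusion

For strongly convex objectives and a large enough initial sample, the implemented norm test gives linear convergence for every $\theta$. At a regular solution, the rate undergoes a transition at the explicit value $\theta_c$, which depends on the step size, the noise and the active constraints. Below $\theta_c$, one scalar equation determines the high-dimensional rate and cost.

The required initial sample size is not explicit, and we give no speed of convergence for the limits in Theorems 4.5 and 4.6. The SQP variant of [1] for non-convex constraints is not covered.
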